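# Linear Speedup in Federated Sparse Recovery with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized statistical recovery in federated learning from stochastic gradients. Let $s$ be the sparsity, $\kappa$ the restricted condition number, and $\kappa_1\le\kappa$ its coordinatewise analogue. We give an algorithm that reaches statistical precision with linear speedup in $\tilde O(\min\{\kappa^{1/2},(s\kappa_1)^{1/3}\})$ communication rounds. The multi-stage method of Bao, Crawshaw, Luo and Liu uses $\tilde O(\sqrt{KT})$ rounds for $K$ clients with $T$ gradients each. We also reduce the leading term of their bound on $T$ by a factor of $s$, up to logarithms, and need neither bounded heterogeneity nor light tails. For correlated designs with $\kappa_1=O(1)$, the best previous round bound is $\tilde O(s^{1/2})$, and ours is $\tilde O(s^{1/3})$. Lower bounds show that the number of rounds and the leading term of $T$ are optimal up to logarithmic factors, even with local steps and unlimited messages.

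## 1 Introduction

In federated learning (FL), $K$ clients fit a common model while keeping their data and communicating as rarely as possible. A sparse or low-rank parameter $w^*$ is usually estimated by solving

$$\min_{w\in\mathcal W}\ \phi(w):=\mathcal L(w)+\lambda\mathcal R(w),\qquad \mathcal L=\sum_{k=1}^K\pi_k\mathcal L_k. \tag{1}$$

Here $\mathcal L_k$ is the empirical loss of client $k$, the weights $\pi_k\ge0$ sum to one, and $\mathcal R$ is a norm on $\mathbb R^p$. Bao et al. (2022, Theorem 3.2) treat (1) under restricted strong convexity and smoothness. With high probability, their algorithm MC-FedDA returns $w$ with

$$\phi(w)-\min_{\mathcal W}\phi\le\frac{\Psi^2\lambda^2}{\mu},\qquad \|w-w^*\|\le\frac{4\Psi\lambda}{\mu}, \tag{2}$$

where $\mu$ is the restricted curvature and $\Psi=\sqrt s$ for $s$-sparse vectors.

Table 1 lists the strongest related bounds that we know. Accelerated stochastic methods handle noise optimally, but their round count is a square root. Recent Steiner-point methods achieve a cube root, but they require exact gradients and pay for Euclidean smoothness. For correlated designs, that constant can be far larger than the smoothness along coordinates. We ask how many rounds are needed when the noise must be averaged at the optimal rate.

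**Table 1.** Sparse recovery with equal weights, omitting logarithms. The Euclidean and sup-norm noise levels are $\sigma_2$ and $\sigma_\infty$. Rows 2–4 were proved in related settings and are translated into our notation, row 4 through restarts.

| Reference | Gradients | Rounds | Leading term of $T$ |
|---|---|---|---|
| Bao et al. (2022) | stochastic | $\sqrt{KT}$, at least $\kappa$ | $\sigma_2^2/(K\lambda^2)$ |
| Maros and Scutari (2022) | exact | $\sqrt\kappa$ | N/A |
| Ilandarideva et al. (2023) | stochastic | $\sqrt{s\kappa_1}$ | $\sigma_\infty^2/(K\lambda^2)$ |
| Martínez-Rubio et al. (2026), Loginov et al. (2026) | exact | $(s\kappa)^{1/3}$ | N/A |
| **Theorems 3.1 and 3.2 (tight)** | stochastic | $\min\{\sqrt\kappa,(s\kappa_1)^{1/3}\}$ | $\min\{\sigma_2^2/s,\sigma_\infty^2\}/(K\lambda^2)$ |

Appendix A discusses further work and the origins of our tools. Our contributions are as follows.

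1. We introduce *Federated Adaptive Smoothing* (FedAS). It smooths the loss along the coordinates that the iterates have made large, so that one batch of gradients describes the loss on a whole trust region. A mirror map that changes with the smoothing pays for the bias.
2. A multi-stage version attains (2) with the complexities in the last row of Table 1. For any other decomposable norm it uses $\tilde O(\sqrt\kappa)$ rounds and saves a factor $\Psi^2$ in the leading term of $T$.
3. For sparse recovery, we prove matching lower bounds against all randomized federated algorithms.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathcal T_f(w,w')=f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle$. The vector $x_J$ equals $x$ on $J$ and zero elsewhere, and $d(J)=\sum_{j\in J}d_j$. Products of vectors are coordinatewise. The letters $C,c$ denote absolute constants, and $\tilde O$ hides polylogarithmic factors. Set $\bar\sigma^2=\sigma^2\sum_k\pi_k^2$.

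In one *round*, the server sends messages, and each client queries stochastic gradients on fresh samples and replies. The total number of queries per client is $T$. Problem constants are known, and the server solves its explicit convex subproblems exactly.

## 2 Composite Optimization by Adaptive Smoothing

This section solves a normalized problem to constant accuracy. Fix a norm $\mathcal R\ge\|\cdot\|$, a number $s=\Psi^2\ge1$, and $1\le\kappa_1\le\kappa$. If $\mathcal R=\|\cdot\|_1$, assume $s\le p$ and put

$$Q=\min\{\kappa^{1/2},(s\kappa_1)^{1/3}\}.$$

For other norms put $\kappa_1=\kappa$ and $Q=\sqrt\kappa$. Let $\bar\kappa=\min\{\kappa,s\kappa_1\}$.

When $\mathcal R$ is the $\ell_1$ or nuclear norm, let $q=1+1/\log(3p)$ and

$$\|x\|_\diamond=\max\Big\{\|x\|,\frac{\mathcal R(x)}\Psi\Big\},\qquad \chi(x)=\frac{\|x\|^2}2+\frac{\mathrm e^2\|x\|_q^2}{2(q-1)s},\qquad \ell=5\log(3p\kappa),$$

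using the Schatten $q$-norm for matrices. Otherwise let $\|\cdot\|_\diamond=\|\cdot\|$, $\chi=\frac12\|\cdot\|^2$ and $\ell=1$.

The function $\|x\|_q^2/(2(q-1))$ is 1-strongly convex for $\|\cdot\|_q$ (Ball et al., 1994), and $\|x\|_1\le\mathrm e\|x\|_q$. Hence $\chi$ is 1-strongly convex for $\|\cdot\|_\diamond$, and $0\le\chi\le\ell\|\cdot\|_\diamond^2$. We write $\|\cdot\|_*$ for the dual of $\|\cdot\|_\diamond$. Always $\|g\|_*\le\|g\|$, and in the sparse case also $\|g\|_*\le\sqrt s\|g\|_\infty$.

Let $\zeta>0$ be small and set $\beta=3\sqrt{\zeta/\kappa_1}$. Constants $C$ do not depend on $\zeta$.

**Assumption 1.** The set $X\subseteq\{\|x\|\le1,\ \mathcal R(x)\le\Psi\}$ is compact, convex and contains $0$. The objective is $F=f+h$, where $f=\sum_k\pi_kf_k$ and $h$ is a known finite convex function. With $F^*=\min_XF$, we have $F(0)-F^*\le1$. On $X^+=X+\{\|u\|\le\beta\}$,

$$0\le\mathcal T_f(w+e,w)\le\min\Big\{\frac\kappa2\|e\|^2+\frac{\mathcal R^2(e)}{2s},\ \kappa_1\mathcal R^2(e)\Big\}. \tag{3}$$

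On $X^+$, client $k$ has unbiased estimates of $\nabla f_k$ whose errors $\xi$ satisfy $\mathbb E\|\xi\|_*^2\le\sigma^2$.

### 2.1 Federated Adaptive Smoothing

Smoothing is *on* if $\mathcal R=\|\cdot\|_1$ and $Q<\sqrt\kappa$. We describe this case first. Set

$$\theta=\frac{\zeta^2}{\ell^2Q},\qquad n=\Big\lceil\frac{\ell}{\zeta\theta}\Big\rceil,\qquad d_0=\frac{Q^2}{\kappa\Psi},$$

$$m=\Big\lceil\frac{\ell\bar\kappa}{Q}\Big\rceil,\qquad P=1+\Big\lceil\log\frac{\bar\kappa}\zeta\Big\rceil,\qquad b=1+\Big\lfloor\frac{\bar\sigma^2}{Qm}\Big\rfloor.$$

Let $\hat G(w)$ be the $\pi$-weighted average of the clients' gradient estimates at $w$, each computed from $b$ fresh samples.

The state consists of $x,z\in X$ and scales $d_j\ge d_0$ with $|z_j|\le2d_j$, for $1\le j\le p$. The *active set* is $A=\{j:d_j>d_0\}$. Let $D(v,z)$ be the Bregman divergence of

$$\chi(v)+\frac1\Psi\sum_j\varphi_{d_j}(v_j),\qquad \varphi_d(t)=(d+|t|)\log(1+|t|/d)-|t|.$$

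Note that $\varphi_d''(t)=1/(d+|t|)$.

Put $\Gamma=\sqrt{2\log(4p)}$. For $i=0,1$, let $\mathsf p_i$ be the density of a standard Gaussian on $\mathbb R^A$ conditioned on $\|u\|_\infty\le\Gamma+i$. The smoothed loss is

$$f_d(w)=\mathbb E_{u\sim\mathsf p_0}f(w+\varrho u),\qquad \varrho_j=(8\Psi\theta^3d_j)^{1/2}\quad(j\in A).$$

Given the state, define

$$y(v)=x+\theta(v-x),\quad y=y(z),\quad Y=\{v\in X:D(v,z)\le\theta\},\quad \psi(v)=h(v)+D(v,z)/\theta.$$

For $v\in Y$, let $a(v)_j=\theta(v_j-z_j)/\varrho_j$ if $j\in A$ and $|v_j-z_j|\le d_j$, and let $a(v)_j=0$ otherwise. For $\mathbf v=(v_1,\dots,v_m)\in Y^m$, set

$$W(u,v)=\frac{\mathsf p_0(u-a(v))}{\mathsf p_1(u)},\qquad \operatorname{Avg}(\mathbf v)=\frac1m\sum_{i=1}^m\hat G\big(y+\varrho(a(v_i)+u_i')\big),$$

with fresh $u_i'\sim\mathsf p_0$. Computing $\operatorname{Avg}$ takes one vector from each client.

When smoothing is *off*, set $A=\emptyset$, $f_d=f$, $W=1$ and $m=P=1$. Let $D$ be the divergence of $\chi$ alone, and omit step 5 below.

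**Algorithm 1 (FedAS).** Start from $x=z=0$ and $d_j=d_0$. For $t=0,\dots,n-1$, record $x_t=x$ and perform these steps.

1. Set $\mathbf v=(z,\dots,z)$. Repeat the following pass $P$ times, using one round per pass.
   - Set $\mathbf v'=\mathbf v$ and draw $u_1,\dots,u_m\sim\mathsf p_1$.
   - Collect $\hat c=\operatorname{Avg}(\mathbf v')$ and the $A$-coordinates of each $\hat G_i=\hat G(y+\varrho u_i)$.
   - With $\eta=\zeta m/\theta$, the server computes, for $i=1,\dots,m$,
   $$v_i=\arg\min_{v\in Y}\Big\{\sum_{k<i}\langle e_k,v\rangle+i\big(\langle\hat c,v\rangle+\psi(v)\big)+\eta D(v,z)\Big\},\qquad e_i=W(u_i,v_i)(\hat G_i-\hat c)_A.$$
2. In one round, collect two independent copies $\hat g,\hat g'$ of $\operatorname{Avg}(\mathbf v)$.
3. Compute $\tilde v=\arg\min_{v\in Y}\{\langle\hat g,v\rangle+\psi(v)\}$. Set $\alpha=1/(1+\varpi)$, where $\varpi\ge0$ is a Lagrange multiplier of the constraint $D(v,z)/\theta\le1$.
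4. Replace $(x,z)$ by
$$x^+=x+\alpha\theta\Big(\frac1m\sum_iv_i-x\Big),\qquad z^+=\arg\min_{v\in X}\big\{\alpha\theta(\langle\hat g',v\rangle+h(v))+D(v,z)\big\}.$$
5. For each $j$ with $|z_j|>2d_j$, set $d_j=|z_j|$. If now $d(A)>\ell\Psi/\zeta$, halt and set all later $x_t$ to $0$.

Return $x_t$ for a uniformly random $t\in\{0,\dots,n-1\}$.

The multiplier in step 3 exists because $z$ is strictly feasible.

### 2.2 Main Result for FedAS

**Theorem 2.1.** *Let Assumption 1 hold, with $\zeta$ below an absolute constant. Algorithm 1 queries only points of $X^+$, and its output $\hat x$ satisfies*

$$\mathbb E\min\{1,F(\hat x)-F^*\}\le C\zeta.$$

*For fixed $\zeta$, it uses $O(\ell^4Q)$ rounds and $O(\ell^5(\bar\sigma^2+\bar\kappa))$ gradients per client. Each client uploads $O(p+\ell^2\kappa^2/\kappa_1)$ numbers per round.*

The proof is in Appendix B.2.

**Remark 2.1.** The smoothing variances are just large enough to cover one accelerated step. They are diagonal, so the bias depends only on coordinatewise curvature, and it is $\tilde O(s\kappa_1\theta^3)$. This is the source of the cube root. The center $z$ is updated with a fresh unbiased gradient, so the noise averages over all iterations.

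## 3 Federated Statistical Recovery

### 3.1 Assumptions

We return to (1) with $\mathcal W=\{\|w\|\le\rho\}$. The data are fixed, and probabilities refer to the algorithm's sampling.

**Assumption 2.** The norm $\mathcal R\ge\|\cdot\|$ is decomposable for subspaces $\mathcal M\subseteq\bar{\mathcal M}$: we have $\mathcal R(w+v)=\mathcal R(w)+\mathcal R(v)$ for $w\in\mathcal M$ and $v\in\bar{\mathcal M}^\perp$. Moreover, $w^*\in\mathcal M\cap\mathcal W$, and $\lambda>0$ satisfies $\lambda\ge2\mathcal R^*(\nabla\mathcal L(w^*))$, where $\mathcal R^*$ is the dual norm. We set $\Psi=\sup_{0\ne u\in\bar{\mathcal M}}\mathcal R(u)/\|u\|$.

**Assumption 3.** The global loss $\mathcal L$ is convex on $\mathcal W$. For $w,w+e\in\mathcal W$,

$$\frac\mu2\|e\|^2-\tau\mathcal R^2(e)\le\mathcal T_{\mathcal L}(w+e,w)\le\frac L2\|e\|^2+\nu\mathcal R^2(e),$$

where $0<\mu\le L$, $\tau,\nu\ge0$ and $400(\tau+\nu)\Psi^2\le\mu$. We set $\kappa=L/\mu$.

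**Assumption 4.** On $\mathcal W$, the stochastic gradients of each $\mathcal L_k$ are unbiased, and their errors satisfy $\mathbb E\|\xi\|_*^2\le\sigma^2$.

These conditions follow from the hypotheses of Bao et al. (2022, Theorem 3.2), whose proof uses $8\cdot54^2$ in place of $400$. We impose no curvature or similarity condition on individual clients.

**Definition 1.** The value $\kappa_1=\kappa$ is always *admissible*. If $\mathcal R=\|\cdot\|_1$ and $\|w^*\|\le\rho/2$, then so is any $\kappa_1\in[1,\kappa]$ with $\mathcal T_{\mathcal L}(w+e,w)\le\mu\kappa_1\|e\|_1^2$ on $\mathcal W$.

For a twice differentiable convex loss, this inequality only requires the diagonal of the Hessian to be at most $2\mu\kappa_1$.

### 3.2 Multi-stage FedAS

Let $\lambda_0=\sqrt{L\mu}\,\rho/\Psi$. If $\lambda\ge\lambda_0$, then $w=0$ satisfies (2), as shown in Appendix B.3. Otherwise put

$$M=\lceil\log_2(\lambda_0/\lambda)\rceil,\quad \lambda_i=\max\{\lambda,2^{-i}\lambda_0\},\quad r_i=\Psi\lambda_i/\mu,\quad \phi_i=\mathcal L+\lambda_i\mathcal R.$$

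**Algorithm 2 (Multi-stage FedAS).** Set $w_0=0$. For $i=1,\dots,M$:

1. Put $\omega_i=54\min\{r_i,\rho\}$ and $w(x)=w_{i-1}+\omega_ix$. Define
$$F(x)=\frac{\phi_i(w(x))}{54^2\mu r_i^2},\qquad X=\big\{\|x\|\le1,\ \mathcal R(x)\le\Psi,\ \|w(x)\|\le\rho-\beta\omega_i,\ \mathcal R(w(x))\le3\Psi\rho\big\}.$$
2. Run $\lceil\log_2(2M/\delta)\rceil$ independent copies of FedAS in the same rounds.
3. Select one output $\hat x$ by Lemma B.4, and set $w_i=w(\hat x)$.

### 3.3 Main Results for Multi-stage FedAS

**Theorem 3.1.** *Let Assumptions 2–4 hold, let $\kappa_1$ be admissible, and let $\zeta$ be a sufficiently small absolute constant. With probability at least $1-\delta$, the output $w_M$ satisfies (2). All queries lie in $\mathcal W$. The numbers of rounds and of gradients per client are*

$$R=O(\ell^4QM),\qquad T=O\Big(\ell^5\log^2\frac{2M}\delta\cdot\Big(\frac{\bar\sigma^2}{\Psi^2\lambda^2}+\bar\kappa M\Big)\Big).$$

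**Theorem 3.2.** *Let $\mathcal R=\|\cdot\|_1$, $K\ge2$ and $\pi_k=1/K$. Fix an integer $s\ge1$ and $1\le\kappa_1\le\kappa$. Consider randomized algorithms with adaptive local queries in $\mathcal W$ and messages of any length, on instances satisfying the hypotheses of Theorem 3.1.*

*(a) Suppose that $Q\ge C$ and that $p$ exceeds a fixed polynomial in $K,T,s,\kappa$. Every algorithm with $R\le cQ$ violates the first inequality of (2) with probability at least $1/2$ on some instance with exact gradients.*

*(b) Suppose that $\sigma\ge20\sqrt s\lambda$. Every algorithm that satisfies the second inequality of (2) with probability at least $3/4$ on all instances has $T\ge\sigma^2/(800Ks\lambda^2)$.*

The proofs are in Appendices B.3 and B.4.

**Remark 3.1.** For equal weights, $\bar\sigma^2=\sigma^2/K$. With $\epsilon=\Psi^2\lambda^2/\mu$, the leading term of $T$ is $\tilde O(\sigma^2/(K\mu\epsilon))$. This is linear speedup without the extra factor $\Psi^2$ in the bound for MC-FedDA. That method takes at least $4\kappa$ rounds per stage, so it too has an additive cost of at least $\bar\kappa$ gradients per stage.

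**Remark 3.2.** If $p\ge\kappa^2/\kappa_1$, each upload has $\tilde O(p)$ numbers. Otherwise an upload can hold as many as $\tilde O(\bar\kappa/Q)$ vectors. In either case a client uploads $\tilde O(\bar\kappa p)$ numbers per stage, which is no more than MC-FedDA up to logarithms.

**Sparse Linear Regression.** Here $\mathcal T_{\mathcal L}(w+e,w)=\frac12e^\top\hat\Sigma e$, where $\hat\Sigma$ is the pooled sample covariance. Suppose that $\|w^*\|\le\rho/2$ and that the covariates are Gaussian with unit variances and pairwise correlations $1/2$. With $N\ge Cs\log p$ samples in total, Assumption 3 holds with high probability, with $\mu\asymp1$ (Raskutti et al., 2010), $L=\operatorname{tr}\hat\Sigma$ and $\nu=0$. Also $\kappa_1=O(1)$, so Theorem 3.1 gives $\tilde O(s^{1/3})$ rounds. The condition number is of order $s$ even on $s$-sparse vectors, so every earlier row of Table 1 gives at least $\sqrt s$.

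**Low-Rank Matrix Estimation.** For rank $r^*$ we have $\Psi^2\asymp r^*$. Theorem 3.1 gives $\tilde O(\sqrt\kappa)$ rounds and $T=\tilde O(\bar\sigma^2/(r^*\lambda^2)+\kappa)$.

## 4 Conclusion

For sparse models, the guarantee (2) can be reached with nearly optimal communication and a nearly optimal noise term at the same time. Our results are theoretical, and we have not optimized constants or logarithms. Two questions remain. The round lower bound concerns the objective inequality in (2), and the estimation inequality alone might need fewer rounds. We also do not know whether the additive term $\bar\kappa$ in $T$ is necessary.

## A Related Work

**Federated and Stochastic Recovery.** Composite FL was studied by Yuan et al. (2021), and more recently by Huang et al. (2026) and Dai et al. (2026). Under ordinary strong convexity, minibatching the method of Ghadimi and Lan (2013) gives linear speedup in $\tilde O(\sqrt\kappa)$ rounds. The closest stochastic result for sparse problems is that of Ilandarideva et al. (2023), who also allow state-dependent noise. Our decreasing penalties and shrinking domains follow Agarwal et al. (2012) and Bao et al. (2022).

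**Cube-Root Rates.** For Euclidean-smooth functions on the $\ell_1$ ball, Guzmán and Nemirovski (2015) proved a lower bound of order $\epsilon^{-1/3}$. With exact oracles, it was attained by Ouyang (2026) for quadratics, and up to logarithms by Martínez-Rubio et al. (2026) and Loginov et al. (2026) in general. Ouyang also treats large and small coordinates separately.

Under $\ell_1$-smoothness, Guzmán and Nemirovski showed that deterministic sequential methods need $\tilde\Omega(\epsilon^{-1/2})$ queries. FedAS has exponent $1/3$ in this case because it makes many queries per round. These queries can leave the $\ell_1$ ball, so parallel lower bounds for queries confined to that ball do not apply (cf. Diakonikolas and Guzmán, 2020).

**Parallel Optimization.** Randomized smoothing was used for parallel speedup by Duchi et al. (2012) and Bubeck et al. (2019). We borrow ball acceleration, momentum damping and reweighted queries from Carmon et al. (2020, 2022, 2023), respectively. Nie et al. (2026) study ball acceleration for Lipschitz losses in $\ell_p$ geometries. Steps 3–4 form a mirror-prox step (Nemirovski, 2004), and $\varphi_d$ is a variant of the hypentropy of Ghai et al. (2020). The new ingredient is the joint adaptation of the smoothing covariance and the mirror map. Our round lower bound splits a chain between clients as in Arjevani and Shamir (2015), with flat regions as in Woodworth and Srebro (2016).

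## B Proofs of the Main Results

### B.1 Two Standard Inequalities

The conjugate $\chi^*$ is 1-smooth for $\|\cdot\|_*$, vanishes at $0$, and is at least $\|\cdot\|_*^2/(4\ell)$. Expanding it along a martingale with differences $\xi_i$ gives

$$\mathbb E\Big\|\sum_i\xi_i\Big\|_*^2\le2\ell\sum_i\mathbb E\|\xi_i\|_*^2. \tag{4}$$

Next, $D(v,z)\ge\frac12\|v-z\|_\diamond^2$. If $H$ is convex and $v^+$ minimizes $H+D(\cdot,z)$ over $X$, the optimality condition gives

$$H(v^+)-H(v)\le D(v,z)-D(v^+,z)-D(v,v^+)\qquad(v\in X). \tag{5}$$

### B.2 Proof of Theorem 2.1

Let $x^*$ minimize $F$ on $X$. Put $F_d=f_d+h$ and

$$V(z,d)=D(x^*,z)+\frac1{24\Psi}\sum_j(4|x_j^*|-d_j)_+,$$

omitting the sum when smoothing is off. The next two lemmas are proved in Appendices C and D.

**Lemma B.1 (One step).** *Conditionally on the state,*

$$\mathbb E[F_d(x^+)+D(x^*,z^+)]\le F_d(x)+D(x^*,z)-\theta\min\{1,F(x)-F^*\}+C\zeta\theta.$$

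**Lemma B.2 (Change of scales).** *Suppose step 5 changes $d$ to $d'$ on the set $J$. Then $V(z^+,d')\le V(z^+,d)-d'(J)/(48\Psi)$. If the algorithm does not halt, then $f_{d'}\le f_d+d'(J)/(96\Psi)$ on $X$.*

*Proof of Theorem 2.1.* Define

$$\Phi=\big(F_d(x)-F^*\big)+V(z,d)+\frac{d(A)}{96\Psi}.$$

Each term is nonnegative, the first by Jensen's inequality. The new active set $A'$ satisfies $d'(A')\le d(A)+d'(J)$. By Lemma B.2, step 5 therefore does not increase $\Phi$ if the algorithm continues.

If the algorithm halts, the same lemma shows that $\Phi$ before step 5 is at least $d'(A')/(96\Psi)>\ell/(96\zeta)$. In that case we freeze $\Phi$ at $\ell/(96\zeta)$.

Since $\varphi_d(t)\le|t|\log(1+|t|/d)$ and $1/d_0\le\kappa p$, the initial potential is at most $4\ell$. Summing Lemma B.1 yields

$$\frac{\ell}{96\zeta}\,\mathbb P(\text{halt})+\theta\sum_{t<n}\mathbb E\big[\mathbf 1_{\{\text{running at }t\}}\min\{1,F(x_t)-F^*\}\big]\le4\ell+C\zeta\theta n\le C\ell.$$

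As $\theta n\ge\ell/\zeta$, the error bound follows.

There are $n(P+1)=O(\ell^4Q)$ rounds. In each, a client computes at most $2mb\le2m+2\bar\sigma^2/Q$ gradients and uploads at most $2p+m|A|$ numbers. We have $mQ=O(\ell\bar\kappa)$. When smoothing is on, $|A|\le\ell\Psi/(\zeta d_0)=\ell s\kappa/(\zeta Q^2)$ and $Q^3=s\kappa_1$. These facts give the stated costs. ∎

### B.3 Proof of Theorem 3.1

The first lemma is a form of the cone argument of Negahban et al. (2012).

**Lemma B.3 (Localization).** *Let $\lambda'\ge\lambda$, $\phi'=\mathcal L+\lambda'\mathcal R$ and $r=\Psi\lambda'/\mu$. If $w\in\mathcal W$ and $\phi'(w)\le\phi'(w^*)+\mu r^2$, then $\|w-w^*\|\le4r$ and $\mathcal R(w-w^*)\le18\Psi r$.*

*Proof.* Write $w-w^*=\Delta_1+\Delta_2$ with $\Delta_1\in\bar{\mathcal M}$ and $\Delta_2\in\bar{\mathcal M}^\perp$. Decomposability gives $\mathcal R(w)\ge\mathcal R(w^*)+\mathcal R(\Delta_2)-\mathcal R(\Delta_1)$. Since $\mathcal R^*(\nabla\mathcal L(w^*))\le\lambda'/2$,

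$$\mathcal T_{\mathcal L}(w,w^*)+\tfrac12\lambda'\mathcal R(\Delta_2)\le\tfrac32\lambda'\mathcal R(\Delta_1)+\mu r^2.$$

Let $\|w-w^*\|=tr$, so that $\mathcal R(\Delta_1)\le t\Psi r$. As $\mathcal T_{\mathcal L}\ge0$, we get $\mathcal R(w-w^*)\le(4t+2)\Psi r$. Assumption 3 then gives

$$t^2/2-(4t+2)^2/400\le3t/2+1,$$

which fails for every $t\ge4$. ∎

**Lemma B.4 (Selection).** *Given $\lceil\log_2(2/\delta')\rceil$ independent outputs of FedAS, one can select $\hat x$ with $F(\hat x)-F^*\le C\zeta$ with probability at least $1-\delta'$. For fixed $\zeta$, this takes one round and $O((\bar\kappa+\bar\sigma^2)\log^2(2/\delta'))$ gradients per client.*

*Proof.* By Theorem 2.1 and Markov's inequality, some output has error at most $C\zeta$, except with probability $\delta'/2$. Let $k=\lceil2\bar\kappa/\zeta+4\bar\sigma^2/\zeta^2\rceil$. For each output $x$, estimate $F(x)-f(0)$ by

$$h(x)+\frac1k\sum_{i=1}^k\langle\hat G(ix/k),x\rangle,$$

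with batch size one. The function $t\mapsto\langle\nabla f(tx),x\rangle$ is nondecreasing. By (3), it increases by at most $2\bar\kappa$ on $[0,1]$. The bias is therefore at most $\zeta$, and the variance is at most $\bar\sigma^2/k\le\zeta^2/4$. So the error is at most $2\zeta$ with probability at least $3/4$.

Medians of $O(\log(2/\delta'))$ repetitions are this accurate for all outputs, except with probability $\delta'/2$. Select the output with the smallest median. ∎

*Proof of Theorem 3.1.* We show by induction that $\phi_i(w_i)-\min_{\mathcal W}\phi_i\le\mu r_i^2$.

*Initialization.* For $\lambda'\ge\lambda$ and $w\in\mathcal W$, convexity and Assumption 2 give

$$\mathcal L(w)+\lambda'\mathcal R(w)\ge\mathcal L(w^*)-\langle\nabla\mathcal L(w^*),w^*\rangle=\mathcal L(0)-\mathcal T_{\mathcal L}(0,w^*).$$

Also $\mathcal T_{\mathcal L}(0,w^*)\le(L/2+\nu\Psi^2)\rho^2\le L\rho^2=\Psi^2\lambda_0^2/\mu$. This proves the case $i=0$. Together with Lemma B.3, it also covers $\lambda\ge\lambda_0$.

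*A feasible comparator.* Assume the claim for $i-1$. Write $r=r_i$ and $\epsilon=\mu r^2$, and let $\hat w$ minimize $\phi_i$ on $\mathcal W$. Convexity and Lemma B.3 give

$$\phi_i(w^*)-\phi_i(\hat w)\le\tfrac32\lambda_i\mathcal R(\hat w-w^*)\le27\epsilon.$$

Optimality of $\hat w$ and convexity give $\mathcal R(\hat w)\le\mathcal R(w^*)+\frac12\mathcal R(\hat w-w^*)$. Hence $\mathcal R(\hat w)\le3\Psi\rho$.

Let $\beta_0=\min\{r,\rho\}/(2\sqrt{\kappa_1})$, and let $w^\circ$ be the projection of $w^*$ onto $\{\|w\|\le\rho-\beta_0\}$. If $\|w^*\|\le\rho/2$, then $w^\circ=w^*$. Otherwise $\kappa_1=\kappa$. Since $w^\circ$ lies on the segment from $0$ to $w^*$,

$$\phi_i(w^\circ)-\phi_i(w^*)\le\mathcal T_{\mathcal L}(w^\circ,w^*)\le L\beta_0^2\le\epsilon.$$

Put $t=324\sqrt\zeta$ and $w^\sharp=(1-t)\hat w+tw^\circ$. In both cases,

$$\|w^\sharp\|\le\rho-t\beta_0=\rho-\beta\omega_i,\qquad \mathcal R(w^\sharp)\le3\Psi\rho,\qquad \phi_i(w^\sharp)-\phi_i(\hat w)\le28t\epsilon.$$

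Lemma B.3 applies to $\hat w$ and $w^\sharp$ with radius $r$, and to $w_{i-1}$ with radius $r_{i-1}\le2r$. Thus $w^\sharp-w_{i-1}$ has Euclidean norm at most $\min\{12r,2\rho\}$ and $\mathcal R$-norm at most $\Psi\min\{54r,6\rho\}$. It follows that $w^\sharp\in w(X)$.

*Verification of Assumption 1.* We have $0\in X$, because $\beta\omega_1\le\rho$ and $\omega_i$ is nonincreasing. We also have $w(X^+)\subseteq\mathcal W$. Condition (3) follows from $\omega_i\le54r$, and the normalized noise level is at most $\sigma/(\Psi\lambda_i)$. Finally,

$$\phi_i(w_{i-1})-\phi_i(\hat w)\le\mu r_{i-1}^2+(\lambda_{i-1}-\lambda_i)\mathcal R(w_{i-1}-\hat w)\le58\epsilon,$$

so $F(0)-F^*\le1$.

*Conclusion.* By Lemma B.4, with probability at least $1-\delta/M$,

$$\phi_i(w_i)-\phi_i(\hat w)\le(28t+54^2C\zeta)\epsilon\le\epsilon$$

for a small absolute $\zeta$. A union bound completes the induction and gives the first inequality of (2). Lemma B.3 gives the second. The costs follow from Theorem 2.1, Lemma B.4 and $\sum_i\lambda_i^{-2}\le3\lambda^{-2}$. ∎

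### B.4 Proof of Theorem 3.2

The auxiliary symbols in this subsection are local.

*Part (a).* By scaling, take $\mu=\lambda=1$. Let $S=\{1,\dots,s\}$, $w^*=\frac32\mathbf 1_S$ and $\rho=3\sqrt s$. For a small constant $c'$, set

$$n=\lfloor c'Q\rfloor,\qquad b=\Big\lceil\frac\kappa{\kappa_1}\Big\rceil,\qquad \gamma=\frac1{100}\min\Big\{\frac{s}{n\sqrt b},\sqrt{\frac sn}\Big\},\qquad \eta=\frac\gamma{100n}.$$

Draw disjoint blocks $B_1,\dots,B_n\subseteq S^c$ of size $b$ uniformly at random. Define

$$a_0(w)=\gamma\Big(\frac32-\frac1s\sum_{j\in S}w_j\Big),\qquad a_i(w)=\frac1{\sqrt b}\sum_{j\in B_i}w_j,$$

$$\mathcal L_k(w)=\frac12\|w-\mathbf 1_S\|^2+\frac\kappa8\sum_{1\le i\le n,\ i\equiv k\ (\mathrm{mod}\ 2)}\big(a_{i-1}(w)-a_i(w)-2\eta\big)_+^2.$$

Call the $i$-th summand *link $i$*. The gradients of the $a_i$ have disjoint supports, Euclidean norm at most $1$, and sup norm at most $b^{-1/2}$. Therefore

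$$\tfrac12\|e\|^2\le\mathcal T_{\mathcal L_k}(w+e,w)\le\tfrac12\|e\|^2+\tfrac\kappa4\min\{\|e\|^2,\|e\|_1^2/b\}\le\min\{\tfrac\kappa2\|e\|^2,\kappa_1\|e\|_1^2\}.$$

Also $\nabla\mathcal L(w^*)=\frac12\mathbf 1_S$. So all hypotheses hold with $\tau=\nu=0$.

We first show that every $w$ with $|a_n(w)|<\eta$ violates (2). Take the point equal to $3\gamma/(2\sqrt b)$ on the blocks and zero elsewhere. All links vanish there, so

$$\min\phi\le\frac s2+n\Big(\frac98\gamma^2+\frac32\sqrt b\,\gamma\Big)\le\frac s2+0.016s.$$

Each parity class holds at least a third of the clients. Hence

$$\phi(w)\ge\frac s2+\frac{\|w\|^2}2+\frac\kappa{24n}\big(a_0(w)-a_n(w)-2n\eta\big)_+^2.$$

If $a_0(w)\le0.05\gamma$, then $\|w\|^2/2\ge1.45^2s/2>1.05s$. Otherwise the last term is at least

$$\frac{\kappa(0.02\gamma)^2}{24n}\ge cs\min\Big\{\frac{s\kappa_1}{n^3},\frac\kappa{n^2}\Big\}\ge2s,$$

provided $c'$ is small. In both cases $\phi(w)-\min\phi>s$.

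Now let $2R<n$. Consider a modified execution in which all links with $i>2t$ are deleted during round $t$. Fix a client, and let $i^*\in\{2t-1,2t\}$ be its last retained link. By induction on $t$, its queries in round $t$ depend only on the algorithm's randomness and $B_1,\dots,B_{i^*}$. Its deleted links involve only the $a_i$ with $i>i^*$.

Given that information, each such $B_i$ is uniform among at least $p-s-nb$ coordinates. For any of these queries $w$, Cauchy–Schwarz and Markov's inequality give

$$\mathbb P(|a_i(w)|\ge\eta)\le\frac{\rho\sqrt b}{\eta\sqrt{p-s-nb}}.$$

The same bound holds for $a_n$ at the output. Take $p\ge s+nb+4b\,((KT+1)n\rho/\eta)^2$. Then, with probability at least $1/2$, none of these events occurs. In that case every deleted link vanishes near every query at which it was deleted. The true and modified executions coincide, and the output has $|a_n|<\eta$.

*Part (b).* Let $e=\mathbf 1_S/\sqrt s$, $r=\sqrt s\lambda/\mu$, $\rho=10r$ and $q=10\mu r/\sigma\le1/2$. Give each client the sample loss $\frac\mu2\|w\|^2-\frac\sigma2\xi\langle e,w\rangle$, where $\xi\in\{-1,1\}$.

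Consider the two hypotheses $\mathbb E\xi=\pm q$. They give valid instances with $w^*=\pm5re$. An estimate within $4r$ of $w^*$ identifies the sign, so the laws of the $KT$ samples must be at total variation distance at least $1/2$. Their Kullback–Leibler divergence is $KTq\log\frac{1+q}{1-q}\le4KTq^2$. Pinsker's inequality gives $KT\ge1/(8q^2)=\sigma^2/(800s\lambda^2)$. ∎

## C The One-Step Inequality

Fix the state, and let $I=A^c$. Define

$$G(v)=\frac{f_d(y(v))}\theta,\qquad g(v)=\nabla f_d(y+\varrho a(v)),\qquad \bar g(\mathbf v)=\frac1m\sum_ig(v_i).$$

The following properties are proved in Appendix D.

**Lemma C.1.** *All queries lie in $X^+$. For $v,v',v''\in Y$:*

*(a) $f\le f_d\le f+\zeta$ on $X$.*

*(b) $G(v)\le G(x^*)+\langle g(v),v-x^*\rangle+\zeta$.*

*(c) $4\langle g(v)-g(v'),(v-v'')_I\rangle\le\langle g(v)-g(v'),v-v'\rangle+2\zeta$.*

*(d) For $u\sim\mathsf p_1$ and $W=W(u,v)$, we have $\mathbb EW=1$, $\mathbb EW^2\le C$, $\mathbb E[W\nabla f(y+\varrho u)]=g(v)$, and*

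$$\mathbb E\big[(W+W^2)\|\nabla f(y+\varrho u)-\nabla f(y)\|_*^2\big]\le\bar\kappa.$$

Let $\Sigma^2=\ell\bar\sigma^2/b+\bar\kappa$, omitting $\bar\kappa$ when smoothing is off. The parameter choices, (4) and part (d) give

$$\frac{\ell\theta\Sigma^2}m\le2\zeta^2,\qquad \mathbb E\|\operatorname{Avg}(\mathbf v)-\bar g(\mathbf v)\|_*^2\le\frac{C\ell\Sigma^2}m,\qquad \|g(v)-\nabla f(y)\|_*\le\sqrt{\bar\kappa}. \tag{6}$$

Moreover, $\operatorname{Avg}(\mathbf v)$ is unbiased for $\bar g(\mathbf v)$. Define

$$\operatorname{Gap}(\mathbf v)=\max_{v\in Y}\frac1m\sum_i\big[\langle g(v_i),v_i-v\rangle+\psi(v_i)-\psi(v)\big].$$

Use the points of each of two tuples as comparators for the other. The $\psi$ terms cancel, and

$$\frac1{m^2}\sum_{i,k}\langle g(v_i)-g(v_k'),v_i-v_k'\rangle\le\operatorname{Gap}(\mathbf v)+\operatorname{Gap}(\mathbf v'). \tag{7}$$

Taking $\mathbf v'=\mathbf v$ here and $v''=v$ in part (c) shows that $\operatorname{Gap}\ge-\zeta$.

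**Lemma C.2.** *After step 1, $\mathbb E\operatorname{Gap}(\mathbf v)\le C\zeta$.*

*Proof.* Consider one pass. The point $v_i$ is chosen independently of $(u_i,\hat G_i)$. By part (d), the vectors $\xi_i=(g(v_i)-\hat c)_A-e_i$ are therefore martingale differences.

When smoothing is on, coordinate projections do not increase $\|\cdot\|_*$, and $m\ge\ell$. Thus part (d) and (6) give $\mathbb E\|e_i\|_*^2+\mathbb E\|\xi_i\|_*^2\le C\Sigma^2$. When smoothing is off, both vectors vanish. Decompose

$$g(v_i)=(\hat c+e_i)+\xi_i+(\bar g(\mathbf v')-\hat c)_I+(g(v_i)-\bar g(\mathbf v'))_I.$$

We bound the four contributions to the gap uniformly in $v\in Y$, grouping $\psi$ with the first.

*First term.* Let $O_i$ be the objective that defines $v_i$. Put $o_i=\min_Y(O_i+\langle e_i,\cdot\rangle)$ and $o_0=0$. Since $O_i$ is $\eta$-strongly convex,

$$o_i\ge O_i(v_i)+\langle e_i,v_i\rangle-\frac{\|e_i\|_*^2}{2\eta}\ge o_{i-1}+\langle\hat c+e_i,v_i\rangle+\psi(v_i)-\frac{\|e_i\|_*^2}{2\eta}.$$

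Also $o_m\le\sum_i[\langle\hat c+e_i,v\rangle+\psi(v)]+\eta\theta$. The contribution is thus at most $\zeta+\frac{\theta}{2\zeta m^2}\sum_i\|e_i\|_*^2$. By (6), its mean is at most $C\zeta$.

*Second and third terms.* On $Y$ we have $\|v-z\|_\diamond\le\sqrt{2\theta}$. These terms contribute at most

$$\frac1m\sum_i\langle\xi_i,v_i-z\rangle+\sqrt{2\theta}\,\Big\|\frac1m\sum_i\xi_i\Big\|_*+2\sqrt{2\theta}\,\|\hat c-\bar g(\mathbf v')\|_*.$$

The first sum has mean zero. By (4) and (6), the rest has mean at most $C\zeta$.

*Fourth term.* It vanishes when smoothing is off, which proves the lemma in that case. Otherwise (6) bounds it by $4\sqrt{2\theta\bar\kappa}\le\sqrt{\bar\kappa}$. By part (c) and (7), it is also at most $\frac14(\operatorname{Gap}(\mathbf v)+\operatorname{Gap}(\mathbf v')+2\zeta)$.

The first pass therefore ends with $\mathbb E\operatorname{Gap}\le\sqrt{\bar\kappa}+C\zeta$. Each later pass satisfies $\mathbb E\operatorname{Gap}(\mathbf v)\le\frac13\mathbb E\operatorname{Gap}(\mathbf v')+C\zeta$. The choice of $P$ completes the proof. ∎

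*Proof of Lemma B.1.* Note that $x^+=(1-\alpha)x+\frac\alpha m\sum_iy(v_i)$. Convexity and Lemma C.1(b) give

$$F_d(x^+)\le F_d(x)-\alpha\theta\big(F_d(x)-F_d(x^*)\big)+\alpha\theta S+\zeta\theta, \tag{8}$$

where $S=\frac1m\sum_i[\langle g(v_i),v_i-x^*\rangle+h(v_i)-h(x^*)]$. Taking $\tilde v$ as the comparator in the gap,

$$S\le\operatorname{Gap}(\mathbf v)+D(\tilde v,z)/\theta+\langle\bar g(\mathbf v),\tilde v-x^*\rangle+h(\tilde v)-h(x^*).$$

By the definition of $\alpha$, the point $\tilde v$ minimizes $\alpha\theta(\langle\hat g,\cdot\rangle+h)+D(\cdot,z)$ over all of $X$. Complementary slackness gives $(1-\alpha)D(\tilde v,z)=(1-\alpha)\theta$.

Apply (5) to $\tilde v$ with comparator $z^+$, and to $z^+$ with comparator $x^*$. Add the two inequalities, and use

$$\alpha\theta\langle\hat g'-\hat g,\tilde v-z^+\rangle\le\tfrac12\theta^2\|\hat g-\hat g'\|_*^2+D(z^+,\tilde v).$$

This gives

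$$\alpha\theta\big[\langle\hat g',\tilde v-x^*\rangle+h(\tilde v)-h(x^*)\big]\le D(x^*,z)-D(x^*,z^+)-D(\tilde v,z)+\tfrac12\theta^2\|\hat g-\hat g'\|_*^2.$$

Given $\mathbf v$ and $\hat g$, the pair $(\alpha,\tilde v)$ is fixed and $\hat g'$ has mean $\bar g(\mathbf v)$. Also $\alpha\operatorname{Gap}\le\operatorname{Gap}+\zeta$. Lemma C.2 and (6) now yield

$$\mathbb E[\alpha\theta S]\le\mathbb E\big[D(x^*,z)-D(x^*,z^+)-(1-\alpha)\theta\big]+C\zeta\theta.$$

Substitute this into (8). By Lemma C.1(a),

$$\alpha\big(F_d(x)-F_d(x^*)\big)+1-\alpha\ge\min\{1,F(x)-F^*\}-\zeta,$$

and the lemma follows. ∎

## D Bounds for the Smoothing Error

### D.1 Deferred Proof of Lemma C.1

When smoothing is off, all queries are at $y\in X$, and parts (a) and (d) are trivial. We assume it is on unless stated otherwise.

*Size of the perturbation.* For $J\subseteq A$,

$$\kappa_1\sum_{j\in J}\varrho_j^2=\frac{8\zeta^6}{\ell^6}\cdot\frac{d(J)}\Psi,\qquad\text{so}\qquad\kappa_1\|\varrho\|^2\le\frac{8\zeta^5}{\ell^5}. \tag{9}$$

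Since $(\Gamma+1)^2\le2\ell$, we have $\|\varrho u\|\le\beta/3$ whenever $\|u\|_\infty\le\Gamma+1$.

Under either density, the $u_j$ are independent and centered, with variance at most one. Add them one at a time and apply (3). For $w$ within $\beta/3$ of $X$, this gives

$$0\le\mathbb Ef(w+(\varrho u)_J)-f(w)\le\kappa_1\sum_{j\in J}\varrho_j^2. \tag{10}$$

This proves (a).

*Splitting a step.* Let $v\in Y$ and $\Delta=v-z$. Since $|z_j|\le2d_j$,

$$\Psi\theta\ge\sum_j\frac{\Delta_j^2}{2(3d_j+|\Delta_j|)}\ge\frac18\sum_j\min\Big\{\frac{\Delta_j^2}{d_j},|\Delta_j|\Big\}.$$

Let $\Delta^{(3)}$ be the part of $\Delta$ on which $|\Delta_j|>d_j$. Split the remainder into $\Delta^{(1)}$ on $A$ and $\Delta^{(2)}$ on $I$. Then

$$\varrho a(v)=\theta\Delta^{(1)},\qquad\|a(v)\|\le1,\qquad\|\Delta^{(2)}\|^2\le\frac{8\theta Q^2}\kappa,\qquad\|\Delta^{(3)}\|_1\le8\Psi\theta.$$

In particular, every query is within $\beta/3$ of $y\in X$.

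*Parts (b) and (c).* Define the convex symmetric set

$$\mathcal E=\{e'+e'':\ \|e'\|^2\le8\theta Q^2/\kappa,\ \mathcal R(e')\le2\Psi,\ \mathcal R(e'')\le8\Psi\theta\}.$$

When smoothing is off, require $e''=0$ and put $\Delta^{(1)}=0$; in that case $Q^2=\kappa$ and $\|\Delta\|^2\le2\theta$. In both modes, $\Delta-\Delta^{(1)}$ and $\Delta_I$ belong to $\mathcal E$.

For $e',e''$ as in this definition, the vectors $18\theta e'$ and $18\theta e''$ have Euclidean norm at most $C\zeta^2/\sqrt{\kappa_1}\le\beta/3$. For the second vector we used $Q^2\ge\Psi\sqrt{\kappa_1}$. By (3), their Taylor remainders are at most $C(\theta^3Q^2+\theta^2)$ and $C\theta^4Q^3$, respectively. Both bounds are at most $\zeta\theta$.

By convexity, $\mathcal T_f(w+\theta e,w)\le\zeta\theta$ for every $e\in9\mathcal E$ and every $w$ within $\beta/3$ of $X$. Now $g(v)=\nabla G(z+\Delta^{(1)})$. Expand $G$ at this point, from above by the last bound and from below by convexity. We obtain

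$$G(v+e)\le G(\bar v)+\langle g(v),v+e-\bar v\rangle+\zeta\qquad(e\in8\mathcal E,\ \bar v\in X+8\mathcal E). \tag{11}$$

Part (b) is the case $e=0$, $\bar v=x^*$. Adding (11) for the triples $(v,e,v')$ and $(v',0,v+e)$ gives

$$0\le\langle g(v)-g(v'),v-v'+e\rangle+2\zeta.$$

Take $e=-4(v-v'')_I\in8\mathcal E$ to obtain (c).

*Part (d).* As $\|a(v)\|_\infty\le1$, the support of $\mathsf p_0(\cdot-a(v))$ lies in that of $\mathsf p_1$. This proves the two identities. Let $\mathsf n$ be the standard Gaussian density. The choice of $\Gamma$ gives $\mathsf p_0\le2\mathsf n$, and $\mathsf p_1\ge\mathsf n$ on its support. Hence

$$\mathbb EW^4\le16\exp(6\|a(v)\|^2)\le C.$$

Put $w=y+\varrho u$ and $Z(u)=\zeta+\mathcal T_f(w,y)$. For $\|e\|\le\beta/3$, the inequality $\mathcal T_f(w-e,y)\ge0$ rearranges to

$$\langle\nabla f(w)-\nabla f(y),e\rangle\le\mathcal T_f(w,y)+\mathcal T_f(w-e,w).$$

By (3), the last term is at most $\min\{\kappa_1\|e\|_1^2,\bar\kappa\|e\|_\diamond^2\}$. Maximize first over $\|e\|_1\le\sqrt{\zeta/\kappa_1}$, and then over $\|e\|_\diamond\le\sqrt{\zeta/\bar\kappa}$. This gives

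$$\|\nabla f(w)-\nabla f(y)\|_\infty\le Z\sqrt{\kappa_1/\zeta},\qquad\|\nabla f(w)-\nabla f(y)\|_*\le Z\sqrt{\bar\kappa/\zeta}. \tag{12}$$

The first bound and (9) imply $\|\nabla_uZ\|\le Z/4$. Moreover, (10) gives $\mathbb EZ\le2\zeta$.

A standard Gaussian conditioned on a convex set satisfies $\operatorname{Var}H\le\mathbb E\|\nabla H\|^2$ (Brascamp and Lieb, 1976). Taking $H=Z$ and $H=Z^2$ gives

$$\mathbb EZ^2\le\tfrac{16}{15}(\mathbb EZ)^2,\qquad\mathbb EZ^4\le\tfrac43(\mathbb EZ^2)^2\le C\zeta^4.$$

By (12) and Cauchy–Schwarz, the last expectation in (d) is at most $C\zeta\bar\kappa\le\bar\kappa$. ∎

### D.2 Deferred Proof of Lemma B.2

Write $z=z^+$. The part of $\Psi V$ that depends on $d_j$ is

$$\int_{x_j^*}^{z_j}\frac{t-x_j^*}{d_j+|t|}\,dt+\frac1{24}(4|x_j^*|-d_j)_+.$$

Both terms are nonincreasing in $d_j$. Let $j\in J$. By symmetry, assume $z_j>0$, so that $d_j'=z_j>2d_j$.

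If $|x_j^*|>z_j/4$, the second term decreases by $(z_j-d_j)/24\ge z_j/48$. Otherwise the first term decreases by at least

$$\int_{z_j/2}^{z_j}(t-x_j^*)\,\frac{z_j-d_j}{(d_j+t)(z_j+t)}\,dt\ge\frac{z_j}2\cdot\frac{z_j}4\cdot\frac1{6z_j}=\frac{z_j}{48}.$$

Summing over $J$ proves the first claim.

For the second claim, let $\tilde f$ be $f$ smoothed only on $A\setminus J$. Since $\mathsf p_0$ is a product of centered densities, Jensen's inequality gives $\tilde f\le f_d$. If the algorithm does not halt, (9) and (10) apply to $d'$. They give

$$f_{d'}\le\tilde f+\frac{8\zeta^6}{\ell^6}\cdot\frac{d'(J)}\Psi\le f_d+\frac{d'(J)}{96\Psi}.\qquad∎$$
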